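\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calS}{\mathcal{S}}

\title{\bf Simple combinatorial auctions with hard budgets\\ beyond pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study item-bidding auctions for agents with subadditive valuations and hard private budgets. Voudouris (2020) proved that, with conservative bidders, every auction in a broad class has pure liquid price of anarchy at most $2$, and asked what happens at Bayes-Nash equilibria. We give bounds for Bayes-Nash and coarse correlated equilibria, where types are independent and the liquid welfare caps the expected value of each agent by her budget. Our main result is that one member of the class, in which winners pay half of their bids, keeps the bound of $2$, provided that the only restriction on the bids of an agent is that their sum is within her budget. No member of the class does better. If all bids, including deviations, must also be conservative with respect to the valuations, we obtain upper bounds of $7/3$ for this auction, $43/12$ for all convex auctions, and $4$ for the whole class. Finally, we design an auction with randomized allocation and payments that needs no assumption on the bids. Its liquid price of anarchy is exactly $2$ for subadditive and exactly $e/(e-1)$ for fractionally-subadditive valuations, even against the best randomized allocation. These are the ratios of simultaneous first price auctions without budgets.
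\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the sale of indivisible items to agents who have combinatorial valuations and a limited ability to pay. A practical way to organize such a sale is to collect one bid per item from every agent, and to give each item to its highest bidder. The agents then play a game, and the auction is judged by its {\em price of anarchy}, the worst-case ratio between the optimal welfare and the welfare at equilibrium. Without budgets, this ratio is well understood for the simultaneous first price auction (SFPA). Over Bayes-Nash equilibria it is $2$ for subadditive valuations \citep{FFGL13} and $e/(e-1)$ for fractionally-subadditive ones \citep{ST13}, and both bounds are tight \citep{CKST16}.

With budgets, the usual objective is the {\em liquid welfare} \citep{DP14,ST13}, which counts the value of each agent only up to her budget. \citet{AFGR17} showed that the pure equilibria of SFPA and of the simultaneous second price auction (SSPA) attain half of the optimal liquid welfare for fractionally-subadditive valuations. \citet{V20} extended this guarantee to subadditive valuations and to the class $\calS$ of auctions that sell each item separately to its highest bidder, at a price not exceeding her bid. His theorem assumes {\em conservative} agents, whose bids on a bundle exceed neither its value nor their budget.

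Pure equilibria need not exist, and they do not model uncertainty about the other agents. For this reason, \citet{V20} asked for bounds under more general solution concepts, and specifically for the Bayes-Nash equilibria of {\em convex} auctions, in which the price is a convex combination of the bids. The best guarantee for subadditive agents with budgets that we know of beyond pure equilibria is due to \citet{KST26}. They prove an upper bound of $3$ for the coarse correlated equilibria of simultaneous first price and all-pay auctions, compared to $2$ without budgets. We show that this additional loss can be avoided by changing the payment rule.

Once outcomes are random, one has to decide where the budget cap is applied. If it is applied to every realization, the mixed equilibria of simultaneous auctions for indivisible items can lose more than a constant factor, even for additive valuations \citep{AFGR17}. Following \citet{CV16}, we cap the {\em expected} value of each agent, and all our results refer to this measure. The budget constraints themselves remain hard: they must hold in every realization. There are then two natural benchmarks.

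\begin{example}\label{ex:lottery}
There is one item, and $n$ agents with value $n$ and budget $1$. If bids cannot exceed budgets and ties follow a fixed order, it is an equilibrium of every auction in $\calS$ for all agents to bid $1$. Its liquid welfare is $1$, which is optimal among deterministic allocations. However, giving the item to a uniformly random agent yields expected value $1$ for everyone, and liquid welfare $n$. \qed
\end{example}

\noindent
Hence, we compare auctions in $\calS$ to the best deterministic allocation, which is the benchmark of \citet{V20}. Our randomized auction also competes with the best lottery.

\subsection{Our contribution}
Our upper bounds hold for mixed, coarse correlated and Bayes-Nash equilibria. Both valuations and budgets are private, and they are independent across agents.

Our main result (Theorem~\ref{thm:half}) concerns the {\em half-price auction}, the member of $\calS$ in which every winner pays half of her bid. Suppose that an agent may submit any bids whose sum is within her budget. Then the liquid price of anarchy for subadditive valuations is at most $2$. For this auction, the constant of \citet{V20} thus extends from pure to Bayes-Nash equilibria, and only the budget part of his assumption is needed. Under the same rules, with ties broken by a fixed order, no auction in $\calS$ does better, even for two additive agents with known budgets (Theorem~\ref{thm:lower}). A coin flip in the payment rule removes the need for any assumption on the bids (Corollary~\ref{cor:coin}).

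We then consider the game in which all bids, including deviations, have to be conservative. There, the bound of $2$ cannot extend to all of $\calS$, since it fails for SSPA even without budgets \citep{BR11}. We prove upper bounds of $4$ for every auction in $\calS$, $43/12\approx 3.58$ for every convex auction, and $7/3$ for the half-price auction (Theorem~\ref{thm:conservative}). This gives constant bounds for the question of \citet{V20}, although we do not know whether these three constants are tight. The last two rely on a randomly rescaled deviation. As a special case, we improve the bound of $4$ of \citet{FFGL13} for SSPA without budgets under strong no-overbidding.

In Section~\ref{sec:complex} we go below $2$ for fractionally-subadditive valuations, by leaving the class $\calS$. In our {\em two-bid auction}, each agent submits a lottery over two bid vectors, and payments are randomized. With no assumption on the bids, and against the best randomized allocation, its liquid price of anarchy is exactly $e/(e-1)\approx1.58$ for fractionally-subadditive valuations and exactly $2$ for subadditive ones (Theorem~\ref{thm:twobid}). Even without budgets, these are the barriers that \citet{R14} established for the approximate equilibria of auctions with sub-doubly-exponentially many actions. Our randomized payment rules never violate a budget at equilibrium, but they guarantee non-negative utility only in expectation.

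\subsection{Other related work}
Our proofs build on several known ideas. Bidding a sample of the prices is due to \citet{FFGL13}. Discarding an overpriced bundle to make a bid conservative appears there and in the work of \citet{BR11} and \citet{V20}. Treating separately the agents whose value exceeds their budget is standard \citep{CV16,V20}. Our deviation for fractionally-subadditive agents is that of \citet{ST13}. Randomized charges were used by \citet{BCMX10} to deter agents from overstating hard budgets.

For a divisible resource, \citet{CV18} proved a lower bound of $2-1/n$ for mechanisms with deterministic payments. Their argument uses that an agent never pays more than her value at equilibrium, and so it does not apply to randomized charges. In autobidding, randomized allocation is known to improve the liquid welfare for two bidders \citep{M22,LMZ23}, and \citet{CKKLST25} analyze SFPA with fractionally-subadditive valuations.

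\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ {\em players} and $m$ {\em items}. The {\em type} $t_i=(v_i,c_i)$ of player $i$ consists of a monotone valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\varnothing)=0$, and a budget $c_i\in\mathbb{R}_{\ge0}$. The types of different players are independent; to avoid questions of measurability, we take their distributions to have finite support. For a vector $y\in\mathbb{R}^m_{\ge0}$, we write $y(S)=\sum_{j\in S}y_j$ and $|y|=y([m])$. A valuation $v$ is
\begin{itemize}
\item {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all bundles $S$ and $T$;
\item {\em fractionally-subadditive} if for every bundle $S$ there is a vector $a^S\ge0$, supported on $S$, with $a^S(S)=v(S)$ and $a^S(Q)\le v(Q)$ for all $Q$.
\end{itemize}

In an auction of the class $\calS$, player $i$ submits a bid $b_{ij}\ge0$ for each item $j$. The item goes to a highest bidder, who pays an amount between zero and her bid that depends only on the bids for $j$. (\citet{V20} also requires payments to be continuous and non-decreasing; we do not need this.) Ties are resolved by a fixed order of the players, a choice that matters only for our lower bounds. An auction is {\em convex} if the price is a fixed convex combination of the highest bid, the second highest bid, and so on. We denote the weight of the highest bid by $\gamma$, so that $\gamma=1$ in SFPA and $\gamma=0$ in SSPA. In the {\em half-price auction}, the price is half of the highest bid.

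The utility $u_i$ of player $i$ is her value minus her total payment if this payment is at most $c_i$, and $-\infty$ otherwise. A bid vector $y$ is {\em capped} for the type $(v,c)$ if $|y|\le c$. It is {\em conservative} if
$$y(Q)\le\min\{v(Q),c\}\quad\text{for every bundle } Q.$$
In the {\em capped game} and the {\em conservative game}, the actions allowed to a type are her capped and her conservative bid vectors, respectively. In the {\em unrestricted game}, all actions are allowed.

Let $\sigma_i$ map the types of player $i$ to allowed actions, and let $(\sigma_1,\dots,\sigma_n)$ be drawn from some distribution, independently of the types. Write $\bb=(\sigma_i(t_i))_{i\in[n]}$. The distribution is an {\em equilibrium} if
$$\E[u_i(\bb)\mid t_i]\ \ge\ \E[u_i(y,\bb_{-i})\mid t_i]$$
for every player $i$, type $t_i$ and allowed action $y$. By averaging, the same holds for randomized deviations. This definition includes Bayes-Nash equilibria and, when types are fixed, pure, mixed and coarse correlated equilibria. Since bidding zero is always allowed, budgets are respected with probability $1$ at equilibrium.

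One may also regard conservativeness as an assumption on the equilibrium bids alone. An equilibrium of the unrestricted game that uses only conservative bids is an equilibrium of both the capped and the conservative game. Under this reading, the upper bounds for both games apply.

The {\em liquid welfare} of a random allocation $\XX=(X_1,\dots,X_n)$, which may depend on the types, is
$$\LW(\XX)=\sum_{i\in[n]}\E\Big[\min\big\{\E[v_i(X_i)\mid t_i],\,c_i\big\}\Big].$$
For fixed types and a deterministic allocation, this is the usual definition. Our benchmarks are
$$\OPT=\E\Big[\max_{\YY}\sum_{i\in[n]}\min\{v_i(Y_i),c_i\}\Big]
\qquad\text{and}\qquad \OPT^*=\max_{\OO}\LW(\OO),$$
where $\YY$ ranges over allocations, and $\OO$ over random allocations that may depend on the types. By Jensen's inequality, $\OPT^*\ge\OPT$. The {\em liquid price of anarchy} of an auction is the supremum of $\OPT/\LW(\XX)$ over all instances and all equilibrium allocations $\XX$.

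We use the following notation when an equilibrium, a player $i$ and a type $t_i=(v,c)$ are fixed. Conditional on $t_i$, let $U$ be her expected utility, $V$ her expected value, and $B$ the expected sum of her winning bids. The {\em prices} she faces are $p_j=\max_{\ell\ne i}b_{\ell j}$; note that the bids of the other players are independent of $t_i$. Finally, let $\bar p_j=\E[\max_{\ell\in[n]}b_{\ell j}]$, so that $\E[p_j]\le\bar p_j$.

\section{Upper bounds for auctions in $\calS$}\label{sec:upper}
We first reduce the liquid price of anarchy to three inequalities about a single type. The reduction only uses that items go to highest bidders, and it will serve us again in Section~\ref{sec:complex}.

\begin{lemma}\label{lem:account}
Consider an equilibrium with allocation $\XX$, a random allocation $\OO$, and constants $\lambda,\mu\ge0$ and $R\ge1$. For every player $i$ and type $t_i=(v,c)$, let $W=W_i(t_i)\le c$ be a number, let $P=\E[\bar p(O_i)\mid t_i]$, and suppose that
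$$\text{(a) }\ \lambda U\ge W-\mu P,\qquad \text{(b) }\ \lambda U+\mu B\le R\,V,\qquad \text{(c) }\ \mu B\le(R-1)\,c.$$
Then $\sum_i\E[W_i(t_i)]\le R\cdot\LW(\XX)$. In particular, $\OPT\le R\cdot\LW(\XX)$ if every type satisfies (b), (c) and
\begin{equation}\label{eq:dev}
\lambda U\ge\min\{v(S),c\}-\mu\,\E[p(S)]\quad\text{for every bundle }S.
\end{equation}
\end{lemma}

\begin{proof}
The quantity $W-\mu P+\mu B$ is at most $RV$ by (a) and (b). It is also at most $Rc$, by (c), $W\le c$ and $P\ge0$. Hence,
$$W-\mu P+\mu B\le R\min\{V,c\}.$$
Take expectations over $t_i$ and sum over the players. The terms $B$ add up to $|\bar p|$, since the winning bids are the highest ones. The terms $P$ add up to at most $|\bar p|$, since the bundles $O_i$ are disjoint. This proves the first claim.

For the second, let $\OO$ be optimal for each profile of types, and set $W=\E[\min\{v(O_i),c\}\mid t_i]$. Then $\sum_i\E[W_i(t_i)]=\OPT$. Condition (a) follows from \eqref{eq:dev} and $\E[p(S)]\le\bar p(S)$, by averaging over $S$ according to the distribution of $O_i$ given $t_i$.
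\end{proof}

Our deviations use the following operation. Let $f$ be a subadditive valuation, $S$ a bundle, and $x\ge0$ a vector. To {\em prune $x$ on $S$ with respect to $f$}, we choose a set $T\subseteq S$ that maximizes $x(T)-f(T)$, and let $y$ be equal to $x$ on $S\setminus T$ and to zero elsewhere. Then
\begin{equation}\label{eq:prune}
f(T)\le x(T)\qquad\text{and}\qquad y(Q)\le f(Q)\ \text{ for every bundle }Q.
\end{equation}
The first inequality follows by comparing $T$ to $\varnothing$. For $Q\subseteq S\setminus T$, comparing $T$ to $T\cup Q$ gives $x(Q)\le f(T\cup Q)-f(T)\le f(Q)$. Monotonicity extends the second inequality to all bundles.

\subsection{The half-price auction}
A player who bids a sample of the prices on $S$ obtains half of the value of $S$ in expectation. In the half-price auction she also pays at most half of the prices, so value and price enter her utility with the same weight. The sample may, however, exceed her budget. We therefore sample only among affordable price vectors, and prune so that the player loses nothing when the actual prices are not affordable.

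\begin{lemma}\label{lem:half}
Consider a player of subadditive type $(v,c)$ in the half-price auction, facing random prices $p$ with finite mean. For every bundle $S$ and $\delta>0$, there is a random bid vector $y$, independent of the other bids, that always satisfies $|y|\le c$ and $y(Q)\le 2v(Q)$ for all $Q$, and whose utility $u$ satisfies
$$2\,\E[u]\ge\min\{v(S),c\}-\E[p(S)]-m\delta.$$
\end{lemma}

\begin{proof}
Let $w=\min\{v(S),c\}$ and $q_j=p_j+\delta$, and let $F$ be the event that $q(S)\le w$. If $\Pr[F]=0$, the right-hand side of the claimed inequality is not positive, and we take $y=0$.

Otherwise, independently draw $q'$ from the distribution of $q$ conditional on $F$. Prune $q'$ on $S$ with respect to $2v$, obtaining a set $T$ and a vector $y$. We have $|y|\le q'(S)\le c$, and $y(Q)\le2v(Q)$ for all $Q$ by \eqref{eq:prune}. Hence, whichever bundle $X$ the player wins, her utility $u=v(X)-y(X)/2$ is non-negative.

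Let $A=\{j\in S:q'_j\ge q_j\}$. On $A\setminus T$ the player bids strictly more than the price, so $v(X)\ge v(A\setminus T)\ge v(A)-v(T)$. Using \eqref{eq:prune} again,
$$2u\ \ge\ 2v(A)-2v(T)-q'(S\setminus T)\ \ge\ 2v(A)-q'(S).$$
Conditional on $F$, the vectors $q$ and $q'$ are independent and identically distributed. Thus $A$ has the same conditional distribution as $A'=\{j\in S:q_j\ge q'_j\}$. Since $A\cup A'=S$, subadditivity gives $2\,\E[v(A)\mid F]\ge v(S)\ge w$. Also, $\E[q'(S)\mid F]=\E[q(S)\mid F]$. As $u\ge0$ and $w-q(S)<0$ outside $F$, we conclude that
\[
2\,\E[u]\ \ge\ \E\big[(w-q(S))\,\one_F\big]\ \ge\ w-\E[q(S)]\ \ge\ w-\E[p(S)]-m\delta. \qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:half}
In the capped game, the liquid price of anarchy of the half-price auction with subadditive valuations is at most $2$.
\end{theorem}

\begin{proof}
The deviation of Lemma~\ref{lem:half} is capped. Letting $\delta\to0$, we obtain \eqref{eq:dev} with $\lambda=2$ and $\mu=1$. A player pays exactly half of her winning bids, so $2U+B=2V$. Her bids are capped, so $B\le c$. Therefore, Lemma~\ref{lem:account} applies with $R=2$.
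\end{proof}

An auctioneer can enforce the cap by asking for the sum of the bids as a refundable deposit. A coin flip is an alternative. The {\em double-or-nothing auction} allocates as SFPA does, and charges each player twice the sum of her winning bids with probability $1/2$, and nothing otherwise.

\begin{corollary}\label{cor:coin}
In both the unrestricted and the conservative game, the liquid price of anarchy of the double-or-nothing auction with subadditive valuations is at most $2$.
\end{corollary}

\begin{proof}
At equilibrium, the winning bids of a player sum to at most $c/2$ with probability $1$. Thus prices are bounded, $2B\le c$, and $2U+2B=2V$. Apply Lemma~\ref{lem:half} with the bids of the other players doubled, and let the player bid $y/2$. This bid is conservative, and the charge never exceeds $|y|\le c$. It wins the same items as $y$ does against the doubled bids, for the same expected payment. Hence \eqref{eq:dev} holds with $\lambda=\mu=2$, and Lemma~\ref{lem:account} applies with $R=2$.
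\end{proof}

\subsection{The conservative game}
If deviations must be conservative, we have to prune with respect to $\min\{v,c\}$ instead of $2v$. The value lost by pruning can then be as large as the discarded bids, however low the payments are. We halve this loss by multiplying the sampled prices by a random factor $K$ with density
$$\varphi(k)=\min\{k,k^{-3}\},\qquad k>0.$$
Each of the intervals $(0,1)$ and $(1,\infty)$ has probability $1/2$, and $\E[K]=1/3+1=4/3$. Since $\varphi(1/k)/k^2=\varphi(k)$, the variables $K$ and $1/K$ have the same distribution. The proof of the next lemma uses a decomposition into thresholds, as in the payment identity of \citet{M81}.

\begin{lemma}\label{lem:scale}
Fix $f$, $S$ and $x\ge0$, and let $T_k$ be the set chosen when $kx$ is pruned on $S$ with respect to $f$. If $K$ has density $\varphi$, then $\E[f(T_K)]\le\frac12\,\E[K\,x(T_K)]$.
\end{lemma}

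\begin{proof}
For $k\ge0$, let $h(k)=\max_{T\subseteq S}\{k\,x(T)-f(T)\}$. This function is convex, non-decreasing and piecewise linear, with $h(0)=0$. So it is a finite sum $h(k)=\sum_r d_r(k-\kappa_r)^+$ with $d_r,\kappa_r\ge0$. If $k>0$ is not a breakpoint, the line defined by $T_k$ is the tangent of $h$ at $k$, and hence
$$x(T_k)=\sum_r d_r\,\one_{k>\kappa_r}\qquad\text{and}\qquad f(T_k)=\sum_r d_r\kappa_r\,\one_{k>\kappa_r}.$$
It therefore suffices to show that $\E[(K/2-\kappa)\one_{K>\kappa}]\ge0$ for every $\kappa\ge0$. For $\kappa\ge1$, this expectation is $\frac1{2\kappa}-\frac{\kappa}{2\kappa^2}=0$. For $\kappa<1$, it is
\[
\frac{4-\kappa^3}{6}-\kappa\Big(1-\frac{\kappa^2}{2}\Big)=\frac{(1-\kappa)^2(2+\kappa)}{3}\ge0. \qedhere
\]
\end{proof}

For convex auctions we also need an estimate on second price payments.

\begin{lemma}\label{lem:second}
For $a,b\ge0$, let $\psi(a,b)=\E[(a-Kb/2)^+\,\one_{a\le Kb}]$, where $K$ has density $\varphi$. Then $\psi(a,b)+\psi(b,a)\le(a+b)/8$.
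\end{lemma}

\begin{proof}
Both terms vanish if $ab=0$. By symmetry and homogeneity, we may thus assume that $a=x\in(0,1]$ and $b=1$. Integration gives
$$\psi(1,x)=\int_{1/x}^{2/x}\Big(1-\frac{kx}{2}\Big)k^{-3}\,dk=\frac{x^2}{8}$$
and
$$\psi(x,1)=\int_x^{2x}\Big(x-\frac k2\Big)\varphi(k)\,dk=
\begin{cases}
\frac{x^3}{3}, & \text{if } x\le\frac12,\\[2pt]
x-\frac{x^3}{3}-\frac23+\frac1{8x}, & \text{if } x\ge\frac12.
\end{cases}$$
For $x\le1/2$, the sum is at most $1/32+1/24<1/8$. For $x\ge1/2$, we have
\[
\frac{1+x}{8}-\psi(x,1)-\psi(1,x)=\frac{(1-x)^2(8x^2+13x-3)}{24x}\ge0. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conservative}
In the conservative game with subadditive valuations, the liquid price of anarchy is at most
\begin{enumerate}
\item[(i)] $4$ for every auction in $\calS$;
\item[(ii)] $7/3$ for the half-price auction;
\item[(iii)] $3$ for every convex auction with $\gamma\ge1/2$, and $(43-11\gamma)/12$ for every convex auction with $\gamma<1/2$.
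\end{enumerate}
\end{theorem}

\begin{proof}
Fix an equilibrium, a type $(v,c)$ and a bundle $S$. Since the bids are conservative, $B\le\min\{V,c\}$. The function $f=\min\{v,c\}$ is monotone and subadditive. We will apply Lemma~\ref{lem:account} with $\lambda=2$.

Let $q_j=p_j+\delta$ for some $\delta>0$, and let $q'$ be an independent copy of $q$. Let $K$ be independent of everything else. We either take $K=1$ and $\alpha=1$, or let $K$ have density $\varphi$ and take $\alpha=1/2$. The player prunes $Kq'$ on $S$ with respect to $f$, obtaining a set $T$ and a bid vector $y$. By \eqref{eq:prune}, this bid is conservative. By \eqref{eq:prune} in the first case and Lemma~\ref{lem:scale} in the second,
$$\E[f(T)]\le\alpha\,\E[Kq'(T)].$$

Let $A=\{j\in S:Kq'_j\ge q_j\}$. The triples $(K,q,q')$ and $(1/K,q',q)$ have the same distribution. So $A$ is distributed as $A'=\{j\in S:q_j\ge Kq'_j\}$, and $A\cup A'=S$ implies that $\E[f(A)]\ge f(S)/2$. The player wins all of $A\setminus T$, and hence obtains value at least $f(A)-f(T)$.

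Let $D_j$ be what she would pay for item $j$ with the bid $Kq'_j$; it is zero if this bid loses. Her total payment is $\sum_{j\in S\setminus T}D_j$. In expectation, an item of $T$ thus costs her at most $\alpha Kq'_j$, and an item of $S\setminus T$ costs her $D_j$. The equilibrium condition yields
\begin{equation}\label{eq:master}
2U\ \ge\ f(S)-2\sum_{j\in S}\E\big[\max\{\alpha Kq'_j,\,D_j\}\big].
\end{equation}
In each of the following cases, we let $\delta\to0$.

{\em (i)} Take $K=1$. Since $D_j\le q'_j$, we obtain \eqref{eq:dev} with $\mu=2$. Moreover, $2U+2B\le4V$ and $2B\le3c$, so we can take $R=4$.

{\em (ii)} Let $K$ have density $\varphi$. Since $D_j\le Kq'_j/2$, we obtain \eqref{eq:dev} with $\mu=\E[K]=4/3$. Moreover, $2U+\frac43B=2V+\frac13B\le\frac73V$ and $\frac43B\le\frac43c$, so we can take $R=7/3$.

{\em (iii)} In a convex auction, $U\le V-\gamma B$. If $\gamma\ge1/2$, we use $\mu=2$ as in (i). Then $2U+2B\le2V+B\le3V$ and $2B\le2c$, so we can take $R=3$.

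If $\gamma<1/2$, let $K$ have density $\varphi$. All competing bids for item $j$ are at most $p_j$, so $D_j\le\gamma Kq'_j+(1-\gamma)\,p_j\one_{p_j\le Kq'_j}$. Consequently,
$$\max\Big\{\frac{Kq'_j}{2},D_j\Big\}\le\gamma Kq'_j+(1-\gamma)\bigg(\frac{Kq'_j}{2}+\Big(p_j-\frac{Kq'_j}{2}\Big)^+\one_{p_j\le Kq'_j}\bigg).$$
Write $q'_j=p'_j+\delta$, where $p'$ is an independent copy of $p$. By dominated convergence, the expectation of the right-hand side tends to
$$\tfrac43\gamma\,\E[p_j]+(1-\gamma)\Big(\tfrac23\,\E[p_j]+\E[\psi(p_j,p'_j)]\Big).$$
Since $p_j$ and $p'_j$ are exchangeable, Lemma~\ref{lem:second} gives $\E[\psi(p_j,p'_j)]\le\E[p_j]/8$. So \eqref{eq:master} implies \eqref{eq:dev} with
$$\mu=\frac83\gamma+\frac{19}{12}(1-\gamma)=\frac{19+13\gamma}{12}.$$
Set $R=2+\mu-2\gamma=(43-11\gamma)/12$. Then $2U+\mu B\le2V+(\mu-2\gamma)B\le RV$, because $\mu\ge2\gamma$. Also $\mu B\le(R-1)c$, because $\gamma<1/2$. Lemma~\ref{lem:account} completes the proof.
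\end{proof}

When budgets exceed all values, the liquid welfare is the social welfare, and conservativeness is the strong no-overbidding condition. This gives the following special case.

\begin{corollary}
Without budgets and under strong no-overbidding, the Bayesian price of anarchy of SSPA with independent subadditive valuations is at most $43/12$.
\end{corollary}

\section{A lower bound for auctions in $\calS$}\label{sec:lower}
We now show that Theorem~\ref{thm:half} is tight, and that no other payment rule improves on it. The instance is the limiting case of the one that \citet{V20}, following \citet{AFGR17}, uses for convex auctions. We observe that, with ties resolved by a fixed order, it works for every payment rule.

\begin{theorem}\label{thm:lower}
In both the capped and the conservative game, every auction in $\calS$ has liquid price of anarchy at least $2$. This holds for pure equilibria with two additive players and two items, even if the payment rule may depend on the budgets.
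\end{theorem}

\begin{proof}
Name the players so that player $1$ wins ties. Both budgets are $1$. Player $1$ has value $1$ for each item, while player $2$ has value $1$ for the first item and $0$ for the second. Let both players submit the conservative bid vector $(1,0)$.

Player $1$ wins both items and pays at most $1$, so her utility is at least $1$. Every other capped vector bids less than $1$ on the first item, loses it, and gives her utility at most $1$. Player $2$ cannot win the first item with a capped bid, so she cannot obtain positive utility. We thus have an equilibrium with liquid welfare $1$. Giving the first item to player $2$ and the second to player $1$ yields liquid welfare $2$.
\end{proof}

\section{Randomized auctions}\label{sec:complex}
By Theorem~\ref{thm:lower} and Example~\ref{ex:lottery}, auctions in $\calS$ can neither go below $2$ nor compete with $\OPT^*$ in the games above. In this section, we overcome both limitations with a randomized auction.

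In the {\em two-bid auction}, each player $i$ submits two bid vectors $z,z'$ and a probability $s$. Independently for each player, the auctioneer sets her realized bid to $z$ with probability $s$, and to $z'$ otherwise. Each item goes to the highest realized bid. The {\em bill} $\pi_i$ of player $i$ is the expected sum of her winning bids, where the expectation is over these draws. She is charged $e\pi_i$ with probability $1/e$, and nothing otherwise.

Thus a player pays her bill in expectation, and she can afford the charge exactly when $\pi_i\le c_i/e$. The notation $B$, $p$ and $\bar p$ now refers to realized bids. At any equilibrium of the unrestricted game, every type satisfies
\begin{equation}\label{eq:twobid}
U+B=V\qquad\text{and}\qquad B\le c/e.
\end{equation}
In particular, prices have finite mean. Fix an equilibrium, a player $i$ and a type $(v,c)$. For a bid vector $z$, let $g(z)=\E[v(X)-z(X)]$, where $X$ is the bundle that $z$ wins against the realized bids of the other players. This is her utility in SFPA when the budget is ignored. We first show that two bid vectors are as useful as an arbitrary lottery.

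\begin{lemma}\label{lem:two}
If $y$ is a random bid vector with $\E[|y|]\le c/e$, then $U\ge\E[g(y)]$.
\end{lemma}

\begin{proof}
Let $\beta=c/e$. An action $(z,z',s)$ with $s|z|+(1-s)|z'|\le\beta$ is always affordable, and its expected utility is $sg(z)+(1-s)g(z')$. Hence $g(z)\le U$ whenever $|z|\le\beta$. If $|z|\le\beta<|z'|$, the choice $s=(|z'|-\beta)/(|z'|-|z|)$ gives
\begin{equation}\label{eq:pair}
(|z'|-\beta)\,(g(z)-U)+(\beta-|z|)\,(g(z')-U)\le0.
\end{equation}
Define
\begin{align*}
G^-&=\E[(g(y)-U)\one_{|y|\le\beta}], & M^-&=\E[(\beta-|y|)^+],\\
G^+&=\E[(g(y)-U)\one_{|y|>\beta}], & M^+&=\E[(|y|-\beta)^+].
\end{align*}
We know that $G^-\le0$ and $M^-\ge M^+$, and we need to show that $G^-+G^+\le0$. If $M^+=0$, then $G^+=0$ and we are done. Otherwise, let $z$ and $z'$ be independent copies of $y$, and integrate \eqref{eq:pair} over the event $|z|\le\beta<|z'|$. This gives $M^+G^-+M^-G^+\le0$. Since $M^-G^-\le M^+G^-$ and $M^->0$, the claim follows.
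\end{proof}

The next lemma shows that an expected total bid of $c/e$ suffices to recover the guarantees that hold without budgets.

\begin{lemma}\label{lem:cheap}
Let $S$ be a random bundle, independent of the bids of the other players. Let $W=\min\{\E[v(S)],c\}$ and $C=\E[p(S)]$. Then $U\ge\rho W-C$, where $\rho=1-1/e$ if $v$ is fractionally-subadditive, and $\rho=1/2$ if $v$ is subadditive.
\end{lemma}

\begin{proof}
Let $Z=\E[v(S)]\ge W$. Since $U\ge0$, we may assume that $W>0$. Note that $g(0)\ge0$.

\medskip\noindent{\em Fractionally-subadditive valuations.}
Let $\tau$ be an independent variable with density $1/(1-\tau)$ on $[0,1-1/e]$. Then $\E[1-\tau]=1-1/e$, so $\E[\tau]=1/e$. For fixed $S$ and $p$, the bid $\tau a^S$ has expected first price utility at least
$$\sum_{j\in S}\int_0^{1-1/e}(1-\tau)\,a^S_j\,\one_{\tau a^S_j>p_j}\,\frac{d\tau}{1-\tau}\ \ge\ \sum_{j\in S}\big(\rho\,a^S_j-p_j\big)=\rho\,v(S)-p(S).$$
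Let $y=\tau a^S$ with probability $W/Z$, and $y=0$ otherwise. Then $\E[|y|]=W/e\le c/e$, and Lemma~\ref{lem:two} gives $U\ge\frac WZ(\rho Z-C)\ge\rho W-C$.

\medskip\noindent{\em Subadditive valuations with $C<W/3$.}
Let $p'$ be an independent copy of $p$. Set $y_j=p'_j+\delta$ for $j\in S$, and $y_j=0$ otherwise. For small $\delta>0$, we have $\E[|y|]\le C+m\delta\le c/e$. This bid wins the set $\{j\in S:p'_j\ge p_j\}$, which has expected value at least $Z/2$ by symmetry and subadditivity. So $U\ge Z/2-C-m\delta$, and we let $\delta\to0$.

\medskip\noindent{\em Subadditive valuations with $C\ge W/3$.}
Now a sample of the prices may be too expensive, and we bid the minimum of two samples instead. Draw three copies of the realized bids of the other players, independently of each other and of $S$, and let $p^1,p^2,p^3$ be the corresponding prices. Put $q^\ell_j=p^\ell_j+\ell\delta$. For all but countably many $\delta>0$, the numbers $q^1_j,q^2_j,q^3_j$ are almost surely distinct for every $j$; we consider only such $\delta$. For $\ell\in\{1,2,3\}$, define
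$$y^\ell_j=\Big(\min_{k\ne\ell}q^k_j-\ell\delta\Big)^+\ \text{ for } j\in S,\qquad y^\ell_j=0\ \text{ otherwise}.$$
Then $\E[|y^\ell|]\le C+3m\delta$. Since $y^\ell$ is independent of the $\ell$-th copy, $\E[g(y^\ell)]$ is the expected first price utility of $y^\ell$ against that copy.

Consider these three auctions together, and fix $j\in S$. If $q^\ell_j$ is the smallest of the three numbers, then $y^\ell_j>p^\ell_j$. So $y^\ell$ wins $j$, and pays at most $\mathrm{med}_j+3\delta$, where $\mathrm{med}_j$ is the median of $p^1_j,p^2_j,p^3_j$. For each of the other two indices, the bid is either zero or below the price, and nothing is paid. In particular, the three bundles won cover $S$. Moreover, if $\theta=\Pr[p_j>x]$, then
$$\Pr[\mathrm{med}_j>x]=3\theta^2-2\theta^3\le\tfrac98\,\theta.$$
Integrating over $x\ge0$ gives $\E[\mathrm{med}_j]\le\frac98\E[p_j]$. By subadditivity,
$$\sum_{\ell=1}^3\E[g(y^\ell)]\ \ge\ W-\tfrac98C-3m\delta.$$

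Let $r=W/(3(C+3m\delta))\le1$. Let $y$ be equal to each $y^\ell$ with probability $r/3$, and to zero otherwise. Then $\E[|y|]\le W/3\le c/e$. Applying Lemma~\ref{lem:two} and letting $\delta\to0$, we get
$$U\ \ge\ \frac{W}{9C}\Big(W-\frac98C\Big)=\frac{W^2}{9C}-\frac W8\ \ge\ \frac{2W}{3}-C-\frac W8\ \ge\ \frac W2-C,$$
where we used that $W^2/(9C)+C\ge2W/3$.
\end{proof}

\begin{theorem}\label{thm:twobid}
In the unrestricted game, every equilibrium allocation $\XX$ of the two-bid auction satisfies $\OPT^*\le2\cdot\LW(\XX)$ for subadditive valuations, and $\OPT^*\le\frac{e}{e-1}\cdot\LW(\XX)$ for fractionally-subadditive valuations. Both constants are tight for this auction, even against $\OPT$.
\end{theorem}

\begin{proof}
Let $\OO$ attain $\OPT^*$, and set $W=\min\{\E[v(O_i)\mid t_i],c\}$ for each type $t_i=(v,c)$. Let $\rho$ be as in Lemma~\ref{lem:cheap}. We verify the conditions of Lemma~\ref{lem:account} with $\lambda=\mu=R=1/\rho$.

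Draw $S$ independently from the distribution of $O_i$ given $t_i$. Then $\E[p(S)]\le\E[\bar p(O_i)\mid t_i]=P$, so Lemma~\ref{lem:cheap} gives (a). Condition (b) holds with equality by \eqref{eq:twobid}. Condition (c) reads $B\le(1-\rho)c$. It also follows from \eqref{eq:twobid}, since $1-\rho\ge1/e$ for both values of $\rho$. Hence $\OPT^*\le\LW(\XX)/\rho$.

For tightness, \citet[Theorems 3.4 and 4.1 of the arXiv version]{CKST16} construct mixed Nash equilibria of SFPA without budgets, with bounded bids and ties resolved in favor of a fixed player. The ratio between the optimal and the equilibrium social welfare tends to $e/(e-1)$ for submodular (hence fractionally-subadditive) valuations, and to $2$ for subadditive ones. Give the players budgets that exceed all their values, as well as $e$ times the sum of their bids. Let each player submit $(z,z,1)$, with $z$ drawn from her equilibrium strategy. The utility of any action in the two-bid auction is at most a convex combination of two SFPA utilities, so this is again an equilibrium. With such budgets, the liquid welfare is the social welfare, and the ratios are unchanged.
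\end{proof}

\section{Conclusions and possible extensions}\label{sec:open}
For subadditive players with independent types, and with the budget cap applied to expected values, the factor of $2$ known for pure equilibria can also be attained at Bayes-Nash equilibria. It suffices to charge half of the winning bids and to cap the total bid by the budget. With randomization, a single auction matches the budget-free guarantees of SFPA for both subadditive and fractionally-subadditive valuations.

Some gaps remain in the conservative game. The best liquid price of anarchy of an auction in $\calS$ lies between $2$ and $7/3$, and we have not determined the exact ratio of SFPA or SSPA. Our improvement from $4$ to $43/12$ uses the convexity of the payment rule, and it would be interesting to know whether some other auction in $\calS$ has ratio $4$. Finally, the two-bid auction may charge a player more than her realized value. Can one go below $2$ for fractionally-subadditive valuations while guaranteeing non-negative utility in every realization?

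\end{document}
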